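\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\St}{\mathbb V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nF}[1]{\|#1\|_F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}

\title{Loss Landscapes for Multi-Index Models:\\ Universal Barriers and the Optimal Threshold at Every Width}
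\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal spectral estimators for Gaussian multi-index models are now well understood. They correspond to quadratic losses, whereas learning is usually done with non-convex losses whose landscapes cannot be computed. We determine the best threshold that \emph{any} smooth loss can achieve. Consider $p$ signals, $n\approx\delta d$ samples in dimension $d$, and an objective that sees the features through $r$ trainable weight vectors, such as a smooth network of any depth with $r$ first-layer neurons. We identify a sharp threshold $\delta_r$. If $\delta<\delta_r$, every such objective has, at every temperature, an uninformative free-energy well that traps Langevin dynamics for exponential time. If the loss has bounded curvature, the objective also has an approximate second-order stationary point orthogonal to all signals. If $\delta>\delta_r$, an explicit objective has neither obstruction. The value $\delta_1$ is the spectral threshold of Kova\v{c}evi\'c, Zhang and Mondelli, and for $r\ge p$ the value $\delta_r$ is the threshold of approximate message passing. Width can lower the threshold by a factor $(p+2)/2$, and by no more. The proof needs no formula for the free energy: near zero overlap, the landscape agrees to second order with that of a Gaussian model in which recovery is information-theoretically impossible.
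\end{abstract}

\section{Introduction}

High-dimensional regression often comes down to finding the few directions of the input on which the response depends. The usual model for this task is the multi-index model
\begin{equation}\label{eq:model}
y_i=q(W^\top a_i,\varepsilon_i),\qquad i=1,\dots,n.
\end{equation}
Here the features $a_i\in\R^d$ are standard Gaussian, the $p$ columns of $W$ are the signals, $q$ is a link function and $\varepsilon_i$ is noise. We let $n/d\to\delta$ with $p$ fixed. The goal is \emph{weak recovery}, that is, an estimate whose correlation with the span of the signals does not vanish.

Kova\v{c}evi\'c, Zhang and Mondelli \cite{KZM25} analyzed the top eigenvectors of $\sum_iT(y_i)a_ia_i^\top$ and found the smallest $\delta$ above which some scalar function $T$ gives weak recovery. The top eigenvector optimizes a quadratic loss in one weight vector. It is easy to find because, above the threshold, no uninformative point of that loss is stable. In practice one has much more freedom: the loss can be non-convex in any way, there can be several weight vectors, and further trainable layers can be placed on top of them. Can any of these choices destabilize the uninformative region with fewer samples? A version of this question for two-layer networks is posed in \cite{MW26}.

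Existing landscape analyses do not answer it, since they treat one loss, or one family of losses, at a time. A general loss can have exponentially many critical points, and one would have to optimize a threshold over all such landscapes. We carry out this optimization. The result depends on the architecture only through the number $r$ of weight vectors.

\paragraph{Main contributions.} We define a threshold $\delta_r$ by a rank-constrained problem over $p\times p$ matrices, and prove the following.
\begin{enumerate}[leftmargin=6mm]
\item Below $\delta_r$, every smooth objective of width $r$ has an uninformative well with a free-energy barrier of order $d$, at every positive temperature (Theorem \ref{thm:barrier}). At zero temperature, no objective with bounded curvature has the strict saddle property on the uninformative region (Theorem \ref{thm:hessian}).
\item Above $\delta_r$, a truncated quadratic loss with weight decay has the strict saddle property on that region, and Langevin dynamics achieves weak recovery in polynomial time (Theorem \ref{thm:achieve}).
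\item We find the largest possible value of $\delta_r/\delta_p$ for all $r$ and $p$. In particular, each added weight vector, up to the $p$-th, can strictly lower the threshold (Theorem \ref{thm:gap}).
\end{enumerate}
The link function is only assumed to be measurable. To our knowledge, the first item is new even for $p=r=1$.

\section{Related work}

\paragraph{Spectral estimators and message passing.} For $p=1$, the spectral transition was located in \cite{LL20} and optimized in \cite{MM19}. For general $p$, \cite{KZM25} optimize over scalar preprocessing functions. Their threshold matches the instability threshold of approximate message passing (AMP) from \cite{TDD25} when certain conditional covariance matrices commute. Defilippis et al.\ \cite{DDM25} proposed a matrix-valued preprocessing. Krzakala, Mergny and Piccolo \cite{KMP26} proved, under a non-degeneracy assumption, that it attains the AMP threshold and that no bounded preprocessing of any fixed size does better. The papers \cite{KZM25,KMP26} are the closest to this one. In our terms, they treat quadratic losses at $r=1$ and at $r\ge p$. The optimality of AMP among first-order methods \cite{CMW20} is a result of a different kind: it concerns a bounded number of iterations and does not depend on the width.

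\paragraph{Landscapes and gradient descent.} Benign landscapes have been established for particular losses, for instance in \cite{SQW18} and, with $n$ a large multiple of $d$, in \cite{KJW26}. Critical points of empirical risks have been counted by the Kac--Rice method \cite{MBB20,AMS25}, and replica symmetry breaking in multi-index risks is studied in \cite{MZ26}. The view that learning begins when the Hessian at an uninformative point develops an outlier appears in \cite{SBC20}. Montanari and Wang \cite{MW26} compute this transition along gradient descent for given two-layer networks. Our thresholds are instead optimal over all losses.

\paragraph{Free-energy barriers.} Wells that trap Langevin dynamics were exhibited for tensor PCA in \cite{BGJ20}. For Gaussian additive models, \cite{BEH22} derive barriers for the tempered likelihood from low-degree hardness. Our proof borrows an idea from \cite{MRZ15}: a class of methods is ruled out by passing to a model that the class treats in the same way and in which inference is impossible. That the spherical spiked covariance model cannot be reliably detected below its spectral threshold is shown in \cite{OMH13}. We compare free energies by Lindeberg's method, as in \cite{KM11}.

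\section{Preliminaries}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\nF{\cdot}$ for the Frobenius norm, and $\ip XY=\tr(X^\top Y)$. The set of $m\times k$ matrices with orthonormal columns is $\St(m,k)$. An event holds w.h.p.\ if its probability tends to $1$ as $d\to\infty$, and $o(1)$ denotes convergence to zero in probability. The constant $C$ does not depend on $d$ and may change from line to line.

\paragraph{Multi-index models and weak recovery.} Let $s\sim N(0,I_p)$ and $y=q(s,\varepsilon)$, with $\varepsilon$ an independent copy of $\varepsilon_1$. We assume the following throughout.
\begin{enumerate}[label=(A\arabic*)]
\item The $a_i$ are i.i.d.\ $N(0,I_d)$, the $\varepsilon_i$ are i.i.d.\ and independent of them, and $W\in\St(d,p)$.
\item The measurable link $q$, which may be vector-valued, and the noise law are fixed, and $n/d\to\delta\in(0,\infty)$.
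\item $\E[s\mid y]=0$ almost surely.
\end{enumerate}
Correlations between signals can be absorbed into $q$. If (A3) fails, the linear estimator $\sum_ia_i\E[s\mid y_i]^\top$ achieves weak recovery for every $\delta>0$, so there is no threshold. For $\Theta\in\R^{d\times r}$ we define the overlap $\ov(\Theta)=\nF{W^\top\Pi_\Theta}$, where $\Pi_\Theta$ projects onto the column span of $\Theta$. Weak recovery means that the overlap stays bounded away from zero. With $\sigma_{\min}$ the smallest singular value,
\begin{equation}\label{eq:ov}
\frac{\nF{W^\top\Theta}}{\nF\Theta}\le\ov(\Theta)\le\frac{\nF{W^\top\Theta}}{\sigma_{\min}(\Theta)}.
\end{equation}

\paragraph{Objectives.} The class of learners is defined as follows.
\begin{definition}
An \emph{objective of width $r$} is a function of $\xi=(\Theta,b)\in\R^{d\times r}\times\R^J$ of the form
\begin{equation}\label{eq:L}
L(\xi)=\frac1d\sum_{i=1}^n\ell(y_i,\Theta^\top a_i,b)+R(\Theta^\top\Theta,b),
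\end{equation}
where $r\ge1$, $J\ge0$, $\ell$ and $R$ do not depend on $d$ and satisfy (A4) below.
\end{definition}
\begin{enumerate}[label=(A\arabic*),start=4]
\item The loss $\ell(y,h,b)\ge0$ is $C^3$ in $(h,b)$. Together with these derivatives, it is bounded by $\omega(y)(1+\|h\|+\|b\|)^\gamma$ for some $\gamma$ and some $\omega(y)\ge1$ with all moments finite. The regularizer $R$ is $C^2$, and $R(\Theta^\top\Theta,b)\ge\lambda\|\xi\|^2-1/\lambda$ for some $\lambda>0$.
\end{enumerate}
For a neural network, $\Theta$ is the first layer, $b$ collects all other weights, and $R$ is weight decay. No convexity is assumed. One result needs a further condition.
\begin{enumerate}[label=(A\arabic*),start=5]
\item The second derivatives of $\ell$ in $(h,b)$ are bounded, uniformly over $y$, $h$, and $b$ in any bounded set.
\end{enumerate}
For fixed $\beta>0$, the Gibbs measure and the Langevin dynamics are
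\[
\mu(d\xi)\propto e^{-\beta dL(\xi)}\,d\xi,\qquad d\xi_u=-\nabla L(\xi_u)\,du+\sqrt{2/(\beta d)}\,dB_u .
\]

\paragraph{Spectral estimators.} A bounded map $T$ from labels to symmetric $r\times r$ matrices defines the operator
\begin{equation}\label{eq:D}
D\,\Theta=\frac1d\sum_{i=1}^na_ia_i^\top\,\Theta\,T(y_i),\qquad\Theta\in\R^{d\times r}.
\end{equation}
We write $L^\perp$ for the restriction of $L$, and $D^\perp$ for the compression of $D$, to the subspace $\{W^\top\Theta=0\}$.

\section{Main results}

Let $E(y)=\E[ss^\top\mid y]-I_p$, and define $\delta_r\in(0,\infty]$ by
\begin{equation}\label{eq:delta}
\frac1{\delta_r}=\max\Big\{\E\tr\big(E(y)HE(y)H\big):\ H\succeq0,\ \rank H\le r,\ \nF H=1\Big\}.
\end{equation}
Then $\delta_1\ge\delta_2\ge\dots\ge\delta_p=\delta_{p+1}=\cdots$. At one end, $1/\delta_1=\max_{\|u\|=1}\E(u^\top E(y)u)^2$, so $\delta_1$ is the threshold $\delta_c$ of \cite{KZM25}. At the other end, $\delta_p$ is the AMP threshold of \cite{TDD25}, by the Perron--Frobenius argument in \cite{KZM25}.

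\begin{theorem}\label{thm:barrier}
Let $\delta<\delta_r$, let $L$ be any objective of width $r$, and let $\beta>0$. There are $c,t_0>0$ such that, for each fixed $t\in(0,t_0]$, the following hold w.h.p. Write $\mathcal W=\{\xi:\nF{W^\top\Theta}\le t\}$.
\begin{enumerate}[label=(\roman*)]
\item $\mu\big(t\le\nF{W^\top\Theta}\le3t_0\big)+\mu\big(\sigma_{\min}(\Theta)\le2c\big)\le e^{-cdt^2}\mu(\mathcal W)$.
\item Langevin dynamics started from $\mu(\,\cdot\mid\mathcal W)$ satisfies $\ov(\Theta_u)\le2t/c$ for all $u\le e^{cdt^2/2}$, with probability tending to $1$.
\end{enumerate}
\end{theorem}

In words, the uninformative region is surrounded by a shell of exponentially smaller mass, whatever the loss. The theorem does not say that the whole Gibbs measure is uninformative. Most of its mass may lie at large overlap, beyond the barrier.

The second result concerns the objective itself, with no temperature.

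\begin{theorem}\label{thm:hessian}
Let $\delta<\delta_r$, and let $L$ be an objective of width $r$ satisfying (A5). Let $\xi=(\Theta,b)$ be any measurable function of $\big(y_i,(I-WW^\top)a_i\big)_{i\le n}$ with $W^\top\Theta=0$ and $\|\xi\|\le C$ w.h.p. Then
\[
\|\nabla L(\xi)\|=\|\nabla L^\perp(\xi)\|+o(1),\qquad\lambda_{\min}\big(\nabla^2L(\xi)\big)=\lambda_{\min}\big(\nabla^2L^\perp(\xi)\big)+o(1).
\]
In particular, at a minimizer of $L^\perp$ one has $\ov(\Theta)=0$, $\|\nabla L\|=o(1)$ and $\nabla^2L\succeq-o(1)I$. Likewise, $\lambda_{\max}(D)=\lambda_{\max}(D^\perp)+o(1)$ for every bounded $r\times r$ preprocessing $T$.
\end{theorem}

In words, the signal directions contribute neither gradient nor additional negative curvature. Hence, below $\delta_r$, finding an approximate second-order stationary point cannot guarantee recovery. The next theorem shows that both obstructions disappear exactly at $\delta_r$.

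\begin{theorem}\label{thm:achieve}
Let $\delta>\delta_r$. There are $\epsilon,\beta_0>0$ and an objective $L(\Theta)=\frac1d\sum_i\ell(y_i,\Theta^\top a_i)+\frac12\nF\Theta^2$ of width $r$, satisfying (A5), for which the following hold w.h.p.
\begin{enumerate}[label=(\roman*)]
\item Every $\Theta$ with $\ov(\Theta)<\epsilon$ has $\nF{\nabla L(\Theta)}\ge\epsilon$ or $\lambda_{\min}(\nabla^2L(\Theta))\le-\epsilon$.
\item For each fixed $\beta\ge\beta_0$, Langevin dynamics started from any law $\nu$ satisfies, for all $u_1>0$,
\[
\frac1{u_1}\int_0^{u_1}\Prob\big(\ov(\Theta_u)<\epsilon\big)\,du\le C\Big(\frac{\KL(\nu\|\mu)}{u_1}+\frac1d\Big).
\]
\end{enumerate}
Moreover, some bounded $r\times r$ preprocessing has $\lambda_{\max}(D)\ge\lambda_{\max}(D^\perp)+\epsilon$ w.h.p., and its top eigenvector has overlap at least $\epsilon$.
\end{theorem}

Both an initialization with i.i.d.\ $N(0,1/d)$ entries and the initialization in Theorem \ref{thm:barrier} have $\KL(\nu\|\mu)=O(d)$. From either one, the dynamics stopped at a uniform time in $[0,d^2]$ achieves weak recovery.

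Taken together, the three theorems show that at a given width no loss has a lower threshold than the best quadratic one. It remains to see what is gained from width.

\begin{theorem}\label{thm:gap}
For $p\ge2$ and $1\le r\le p$, every model satisfies
\begin{equation}\label{eq:gap}
\delta_r\le\frac{p^2+p-2}{pr+p-2}\;\delta_p .
\end{equation}
In particular, $\delta_1\le\frac{p+2}2\delta_p$. Equality holds for all $r$ when $y=(s_2/s_1,\dots,s_p/s_1)$, in which case $\delta_r=(p+2)/(pr+p-2)$.
\end{theorem}

\paragraph{Examples.} If the matrices $E(y)$ commute, then $\delta_1=\delta_p$ \cite{KZM25}. This covers all single-index models and $y=s_1s_2$. For these models, no network of any fixed width or depth has a lower threshold than the estimator of \cite{KZM25}. The ratio $y=s_2/s_1$ is a simple non-commuting link (cf.\ \cite{DDM25}), and it has $\delta_1=2$ and $\delta_2=1$. For $1<\delta<2$, every objective with one weight vector has a trap, and a suitable objective with two does not.

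\begin{remark}
The threshold $\delta_p$ is given by an eigenvalue problem, but $\delta_1$ is NP-hard to compute when $p$ is part of the input. Take a graph on $\{1,\dots,p\}$ with $e\ge1$ edges and clique number $w$. Let $y$ consist of a uniformly random edge $\{j,k\}$ and the sign of $s_js_k$. Then $u^\top E(y)u=\pm\frac4\pi u_ju_k$. The Motzkin--Straus theorem \cite{MS65} states that the maximum of $\sum_{\text{edges}}x_jx_k$ over the probability simplex is $\frac12(1-1/w)$. Hence $1/\delta_1=8(1-1/w)/(\pi^2e)$. This is the usual encoding of cliques by quartic forms.
\end{remark}

\begin{remark}
The lower bounds describe the landscape. As in \cite{BGJ20,BEH22}, the slow trajectory in Theorem \ref{thm:barrier} starts from equilibrium inside the well. We do not prove that a trajectory from a Gaussian initialization falls into the well. Similarly, Theorem \ref{thm:hessian} produces approximate second-order stationary points, and we do not claim that they are exact local minima.
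\end{remark}

\section{Proof techniques}

\paragraph{A Gaussian surrogate.} Write $a_i=(s_i,g_i)$ and $\Theta=(M,X)$, splitting off the components along the signals. Then $\Theta^\top a_i=M^\top s_i+X^\top g_i$. The matrix $M=W^\top\Theta$ has rank at most $r$, so at a given $M$ the objective sees a projection of $s_i$ of dimension at most $r$. This is the source of the rank constraint in \eqref{eq:delta}.

We keep the labels and replace that projection by a Gaussian vector with the same conditional covariance. In the resulting model the log-likelihood is a quadratic form in the signal, namely the Bethe Hessian that underlies the estimators of \cite{MKLZ22,DDM25}. A first-moment computation and two translations of Lebesgue measure show that, for $\delta<\delta_r$, this form is positive definite and \emph{every} estimator reaches overlap $t$ with probability at most $Ce^{-cdt^2}$ (Lemma \ref{lem:sur}). The same statement can be false in the original model, where recovery may be possible by other means.

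\paragraph{Sketch of the proof of Theorem \ref{thm:barrier}.} A sample from a Gibbs measure is an estimator, however complicated the loss. In the surrogate, the free energy at overlap $M$ is therefore at least $c\nF M^2$ below its value at $0$. The two models agree in their first two conditional moments, up to a truncation error, so their free energies differ by $O(\nF M^3)$ and a negligible quadratic term. The barrier thus survives for small $M$, although neither free energy is ever computed.

\paragraph{Sketch of the proof of Theorem \ref{thm:hessian}.} The Hessian has the form \eqref{eq:D}, with weights that depend on the $g_i$ in an unknown way. Its spectral measure in the signal directions is determined by normalized traces. These concentrate at speed $d^2$, which allows a union bound over all weights. We may then keep the weights and resample the features from the surrogate. There, an informative outlier would be an informative estimator.

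\paragraph{Sketch of the proof of Theorem \ref{thm:achieve}.} We use the log-likelihood of a weakened surrogate, with $E(y)$ replaced by $\alpha E(y)$. It is positive definite off the signals if $\alpha^2\delta<\delta_r$. On the true data it has a negative direction if $\alpha\delta>\delta_r$. Both conditions can be met when $\delta>\delta_r$. The negative direction is spread over the samples, so it survives a truncation of the loss.

\section{Concluding remarks}

The threshold of \cite{KZM25} was derived as the best one among scalar spectral methods. It is in fact the best one among all smooth objectives with one weight vector, and it is the first term of a sequence that reaches the AMP threshold at width $p$. Depth and the shape of the loss cannot replace width, and width beyond $p$ does not help.

Two questions remain open. The first is to find conditions under which dynamics from a Gaussian initialization obey the same thresholds. The second is to treat widths that grow with $d$, for which our constants are not uniform.

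\begin{thebibliography}{MKLZ22}\small
\bibitem[AMS25]{AMS25} K.~Asgari, A.~Montanari, B.~Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint, 2025.
\bibitem[BEH+22]{BEH22} A.~Bandeira, A.~El Alaoui, S.~Hopkins, T.~Schramm, A.~Wein, I.~Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}, 2022.
\bibitem[BGJ20]{BGJ20} G.~Ben Arous, R.~Gheissari, A.~Jagannath. Algorithmic thresholds for tensor PCA. \emph{Ann.\ Probab.}, 2020.
\bibitem[CMW20]{CMW20} M.~Celentano, A.~Montanari, Y.~Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
\bibitem[DDM+25]{DDM25} L.~Defilippis, Y.~Dandi, P.~Mergny, F.~Krzakala, B.~Loureiro. Optimal spectral transitions in high-dimensional multi-index models. \emph{NeurIPS}, 2025. arXiv:2502.02545.
\bibitem[KJW+26]{KJW26} F.~Kova\v{c}evi\'c, H.~C.~Ji, D.~Wu, M.~Soltanolkotabi, M.~Mondelli. Full-batch gradient descent outperforms one-pass SGD: sample complexity separation in single-index learning. arXiv:2602.02431.
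\bibitem[KM11]{KM11} S.~Korada, A.~Montanari. Applications of the Lindeberg principle in communications and statistical learning. \emph{IEEE Trans.\ Inf.\ Theory}, 2011.
\bibitem[KMP26]{KMP26} F.~Krzakala, P.~Mergny, V.~Piccolo. Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.
\bibitem[KZM25]{KZM25} F.~Kova\v{c}evi\'c, Y.~Zhang, M.~Mondelli. Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery. \emph{COLT}, 2025. arXiv:2502.01583.
\bibitem[LL20]{LL20} Y.~M.~Lu, G.~Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. \emph{Inf.\ Inference}, 2020.
\bibitem[LMR+24]{LMR24} K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman, D.~X.~Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. \emph{FOCS}, 2024.
\bibitem[LZ88]{LZ88} T.~Lyons, W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 1988.
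\bibitem[MBB20]{MBB20} A.~Maillard, G.~Ben Arous, G.~Biroli. Landscape complexity for the empirical risk of generalized linear models. \emph{MSML}, 2020.
\bibitem[MKLZ22]{MKLZ22} A.~Maillard, F.~Krzakala, Y.~M.~Lu, L.~Zdeborov\'a. Construction of optimal spectral methods in phase retrieval. \emph{MSML}, 2022.
\bibitem[MM19]{MM19} M.~Mondelli, A.~Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found.\ Comput.\ Math.}, 2019.
\bibitem[MRZ15]{MRZ15} A.~Montanari, D.~Reichman, O.~Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. \emph{NeurIPS}, 2015.
\bibitem[MS65]{MS65} T.~Motzkin, E.~Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad.\ J.\ Math.}, 1965.
\bibitem[MW26]{MW26} A.~Montanari, Z.~Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434.
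\bibitem[MZ26]{MZ26} A.~Montanari, K.~Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.
\bibitem[OMH13]{OMH13} A.~Onatski, M.~Moreira, M.~Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann.\ Statist.}, 2013.
\bibitem[SBC+20]{SBC20} S.~Sarao Mannelli, G.~Biroli, C.~Cammarota, F.~Krzakala, P.~Urbani, L.~Zdeborov\'a. Complex dynamics in simple neural networks: understanding gradient flow in phase retrieval. \emph{NeurIPS}, 2020.
\bibitem[SQW18]{SQW18} J.~Sun, Q.~Qu, J.~Wright. A geometric analysis of phase retrieval. \emph{Found.\ Comput.\ Math.}, 2018.
\bibitem[TDD+25]{TDD25} E.~Troiani, Y.~Dandi, L.~Defilippis, L.~Zdeborov\'a, B.~Loureiro, F.~Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. \emph{AISTATS}, 2025. arXiv:2405.15480.
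\end{thebibliography}

\appendix

\section{The Gaussian surrogate}

In all appendices we choose coordinates in which $W$ consists of the first $p$ basis vectors. We write $a_i=(s_i,g_i)$ with $g_i\in\R^{d-p}$, and $\Theta=(M,X)$ with $M\in\R^{p\times r}$. Given the labels, the $s_i$ and $g_i$ are all independent, $g_i$ is standard Gaussian, and $s_i$ is centered with covariance $I+E(y_i)$. We set $k=\min(r,p)$ and $m=d-p+k$.

\begin{lemma}\label{lem:sur}
There is $C_0=C_0(k)$ with the following property. Fix $K\ge2$. Let $C_1,\dots,C_n$ be positive definite $k\times k$ matrices, put $E_i=C_i-I$ and $T_i=I-C_i^{-1}$, and suppose that
\begin{equation}\label{eq:hyp}
n\le Km,\qquad\|E_i\|\le K,\qquad\frac1m\sum_i\tr(E_iHE_iH)\le\Big(1-\frac1K\Big)\nF H^2\quad\text{for all symmetric }H.
\end{equation}
Then there are a random matrix $A'\in\R^{n\times m}$ with rows $a_i'$, a random $V\in\St(m,k)$ and a random symmetric matrix $\Delta$ such that the following hold, with $C_K$ depending only on $k$ and $K$.
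\begin{enumerate}[label=(\alph*)]
\item Given $(V,\Delta)$, the vectors $V^\top a_i'\sim N(0,C_i^\Delta)$ and the projections of the $a_i'$ onto $V^\perp$ are all independent, and the latter are standard Gaussian. Moreover, $\|C_i^\Delta-C_i\|\le\min(1,C_K\nF\Delta)$ and $\Prob(\nF\Delta>u)\le C_Ke^{-mu^2/(16K)}$.
\item Every unit vector $x\in\R^m$ computed from $A'$ and independent randomness satisfies
\[
\Prob(\|V^\top x\|\ge t)\le C_K\exp(-mt^2/K^{C_0})\qquad\text{for all }t>0.
\]
\item The operator $\cB'Y=Y\big(I+\frac1m\sum_iE_i\big)-\frac1m\sum_ia_i'a_i'^\top YT_i$ on $\R^{m\times k}$ satisfies $\cB'\succeq K^{-C_0}I$ w.h.p. If $N_i$ are uniformly bounded deterministic symmetric matrices and $\cN'Y=\frac1m\sum_ia_i'a_i'^\top YN_i$, then
\[
\frac1m\tr(\cN'\cB'^{-1})=\frac1m\sum_i\tr(N_iC_i)+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a small constant $c=c(k)$, set
\[
\rho=cK^{-5},\qquad\tau=\rho/10,\qquad u_0=\frac{\tau^2}{4\sqrt k},\qquad\kappa=\frac{u_0^2}{16K}.
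\]
Let $(Y,A')\in\R^{m\times k}\times\R^{n\times m}$ have density proportional to
\begin{equation}\label{eq:joint}
\exp\Big(-\frac12\nF{A'}^2-\frac m2\ip Y{\cB'Y}\Big)\,\mathbf 1\{\nF{Y^\top Y-I}\le\rho\}.
\end{equation}
Put $Q=Y^\top Y$, $\Delta=Q-I$ and $V=YQ^{-1/2}$.

\emph{Proof of (a).} Given $Y$, the rows are independent and Gaussian, standard on $V^\perp$, and $V^\top a_i'$ has precision matrix
\[
I-Q^{1/2}T_iQ^{1/2}=Q^{1/2}(C_i^{-1}+Q^{-1}-I)Q^{1/2}\succ0 .
\]
Thus $C_i^\Delta=Q^{-1/2}\big(I+C_i(Q^{-1}-I)\big)^{-1}C_iQ^{-1/2}$, which is within $CK^2\nF\Delta\le1$ of $C_i$.

Integrating out $a_i'$ gives a factor $\det(I-T_iQ)^{-1/2}$, and $I-T_iQ=C_i^{-1}(I-E_i\Delta)$. The image of Lebesgue measure under $Y\mapsto Q$ has density proportional to $(\det Q)^{(m-k-1)/2}$. So on $\{\nF\Delta\le\rho\}$ the density of $\Delta$ is proportional to $(\det Q)^{-(k+1)/2}e^{mf(\Delta)}$, where
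\begin{align*}
2f(\Delta)&=\log\det(I+\Delta)-\tr\Delta-\frac1m\sum_i\big[\log\det(I-E_i\Delta)+\tr(E_i\Delta)\big]\\
&=-\frac12\Big[\nF\Delta^2-\frac1m\sum_i\tr(E_i\Delta E_i\Delta)\Big]+O(K^4\nF\Delta^3).
\end{align*}
By \eqref{eq:hyp} and the choice of $\rho$, we have $-C_K\nF\Delta^2\le f(\Delta)\le-\nF\Delta^2/(8K)$. The lower bound controls the normalizing constant, and the upper bound then gives the tail estimate.

\emph{A lower bound on $\cB'$.} We use two facts. First, moving a point with $\nF\Delta\le u_0$ by at most $\tau$ in Frobenius norm leaves it in $\{\nF\Delta\le\rho\}$. Second, fix $A'$ and let $S,S'\subset\{\nF\Delta\le\rho\}$. If an injective volume-preserving map sends $S$ into $S'$ and increases $\ip Y{\cB'Y}$ by at most $\theta\in\R$, then \eqref{eq:joint} gives
\begin{equation}\label{eq:shift}
\Prob(Y\in S\mid A')\le e^{m\theta/2}\,\Prob(Y\in S'\mid A').
\end{equation}

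Suppose that $\cB'$ has an eigenvalue $\lambda\le\kappa$, with unit eigenvector $Z$. On $S=\{\nF\Delta\le u_0\}$ apply the map $Y\mapsto Y+\tau\operatorname{sgn}(\ip YZ)Z$, which translates two half-spaces away from each other. It increases $\tr\Delta$ by $v=2\tau|\ip YZ|+\tau^2\in[\tau^2,1]$. The image therefore has $\nF\Delta\ge\tau^2/\sqrt k-u_0>u_0$. The quadratic form increases by $\lambda v\le\kappa$. By \eqref{eq:shift} and (a),
\begin{equation}\label{eq:pos}
\Prob\big(\lambda_{\min}(\cB')\le\kappa\big)\le(1+e^{m\kappa/2})\,\Prob(\nF\Delta>u_0)\le C_Ke^{-m\kappa/2}.
\end{equation}

\emph{Proof of (b).} We may assume that $t\le1$ and condition on the independent randomness. Put $t'=t/(2\sqrt k)$. If $\|V^\top x\|\ge t$, then $\ip ZY\ge t'$ for one of the $2k$ unit matrices $Z=\pm xe_j^\top$. Fix such a $Z$ and suppose that $\cB'\succeq\kappa I$. Translate the set $S=\{\nF\Delta\le u_0,\ \ip ZY\ge t'\}$ by $-z\cB'^{-1}Z$, where $z=\tau\kappa t'$. This translation has norm at most $\tau$, and it changes the quadratic form by
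\[
-2z\ip ZY+z^2\ip Z{\cB'^{-1}Z}\le-2zt'+z^2/\kappa\le-\tau\kappa t'^2 .
\]
By \eqref{eq:shift}, $\Prob(Y\in S\mid A')\le e^{-m\tau\kappa t'^2/2}$. Summing over $Z$ and adding the probabilities of $\{\lambda_{\min}(\cB')\le\kappa\}$ and $\{\nF\Delta>u_0\}$ proves (b), because $\tau$ and $\kappa$ are at least a fixed negative power of $K$.

\emph{Proof of (c).} The first claim is \eqref{eq:pos}. For the second, work on the event $\{\cB'\succeq\kappa I,\ \|A'\|^2\le C_Km\}$, which holds w.h.p. Let $\varphi(Y)\in[0,1]$ be a smooth cutoff with bounded gradient, equal to $1$ for $\nF\Delta\le\rho/2$ and supported in $\{\nF\Delta<\rho\}$. Integration by parts in $Y$, with the vector field $\varphi\,\cB'^{-1}\cN'Y$, gives
\[
\E[\varphi\mid A']\,\frac1m\tr(\cB'^{-1}\cN')=\E\big[\varphi\,\ip Y{\cN'Y}\mid A'\big]+O(1/m).
\]
By (a) and Chebyshev's inequality, $\varphi=1-o(1)$ and $\ip Y{\cN'Y}=\frac1m\sum_i\tr(N_iC_i)+o(1)$. These quantities are bounded on our event, so the same estimates hold for their conditional expectations.
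\end{proof}

For the lower bounds we apply Lemma \ref{lem:sur} conditionally on the labels. Given $U\in\St(p,k)$ and $K$, we take
\begin{equation}\label{eq:trunc}
C_i=\begin{cases}(1+1/d)I+U^\top E(y_i)U&\text{if }\|E(y_i)\|\le K-1,\\ I&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:trunc}
Let $\delta<\delta_r$. For all large $K$ and every $U$, the matrices \eqref{eq:trunc} satisfy \eqref{eq:hyp} w.h.p. Moreover, $\Prob(\|E(y)\|>K-1)\le Ce^{-K/4}$.
\end{lemma}

\begin{proof}
Write $H=H_+-H_-$ and $|H|=H_++H_-$. For symmetric $E$, the trace of $EH_\pm E$ against a positive semidefinite matrix is non-negative. Hence $\tr(EHEH)\le\tr(E|H|E|H|)$, and the right side is non-negative. The matrix $U|H|U^\top$ has rank at most $r$. By the law of large numbers and \eqref{eq:delta}, the quadratic form in \eqref{eq:hyp} is thus at most $(\delta/\delta_r+o(1))\nF H^2$. The other two conditions are clear. Finally, $\|E(y)\|\le1+\E[\|s\|^2\mid y]$, and $\E\exp(\E[\|s\|^2\mid y]/4)\le2^{p/2}$ by Jensen's inequality.
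\end{proof}

\section{Proof of Theorem \ref{thm:barrier}}

\subsection{Auxiliary results}

In proving (i) we may take $\beta=1$, by rescaling $\ell$ and $R$. We divide Lebesgue measure by the volume of the unit ball in the variables $(X,b)$. For $B\ge1$ and $\nF M\le1$, define the free energy at overlap $M$ by
\[
F(M)=\frac1d\log\int_{\nF X^2+\|b\|^2\le B^2}e^{-dL(M,X,b)}\,dX\,db .
\]
Jensen's inequality on the unit ball and (A4) give $F(0)\ge-C_1$ w.h.p., with $C_1$ independent of $B$. For all data, $L(\xi)\ge\lambda\|\xi\|^2-1/\lambda$. We can therefore fix $B$ large, and then $c_0$ small, so that for large $d$
\begin{equation}\label{eq:out}
\int_{\{\|\xi\|>B\}\cup\{\sigma_{\min}(\Theta)\le c_0\}}e^{-dL}\,d\xi\le e^{-(C_1+2)d}.
\end{equation}
For the first set, integrate in polar coordinates. On the second, some column of $\Theta$ is within $\sqrt r\,c_0$ of the span of the others, so its part inside the ball has volume at most $(CB)^{dr+J}c_0^{d-r}$. The same bound holds with $\R^{m\times r}$ in place of $\R^{d\times r}$.

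From now on, expectations are conditional on the labels. Let $\sigma_1,\dots,\sigma_n$ be independent centered vectors in $\R^p$ or $\R^k$, independent of the $g_i$, such that
\begin{equation}\label{eq:mom}
\E\|\sigma_i\|^j\le C_j\big(1+\E[\|s\|^j\mid y=y_i]\big)\qquad\text{for all }j\ge2.
\end{equation}
Let $F_\sigma$ be defined as $F$, with $\sigma_i$ in place of $s_i$.

\begin{lemma}\label{lem:lind}
The following hold for $\nF M\le1$.
\begin{enumerate}[label=(\alph*)]
\item $F_\sigma(M)=\E F_\sigma(M)+o(1)$ for each $M$.
\item The $\frac12$-H\"older constant of $M\mapsto F_\sigma(M)$ is bounded in probability.
\item If $\sigma'$ is another such family, then w.h.p.
\[
|\E F_\sigma(M)-\E F_{\sigma'}(M)|\le C\nF M^2\,\frac1d\sum_i\omega(y_i)^C\,\|\Cov\sigma_i-\Cov\sigma_i'\|+C\nF M^3 .
\]
\end{enumerate}
Here $C$ depends only on the model, $\delta$, the objective, $B$ and the constants in \eqref{eq:mom}.
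\end{lemma}

\begin{proof}
Fix $M$ and $i$. Let $\langle\cdot\rangle$ be the Gibbs average over $(X,b)$ in the ball with sample $i$ removed. It is independent of $(\sigma_i,g_i)$. Up to a term that does not involve sample $i$, $dF_\sigma(M)$ equals $\psi_i(M^\top\sigma_i)$, where
\[
\psi_i(x)=\log\big\langle e^{-\ell(y_i,\,x+X^\top g_i,\,b)}\big\rangle .
\]
We claim that, for $0\le l\le3$ and every $j\ge1$,
\begin{equation}\label{eq:psi}
\E_{g_i}\|\nabla^l\psi_i(x)\|^j\le C\big(\omega(y_i)(1+\|x\|)\big)^{C},
\end{equation}
with $C$ depending on $j$ but not on the other samples. Put
\[
J_1=\langle\ell(y_i,x+X^\top g_i,b)\rangle,\qquad J_2=\log\big\langle e^{\|X^\top g_i\|^2/(4B^2)}\big\rangle .
\]
By (A4), the moments of $J_1$ obey the bound in \eqref{eq:psi}. Since $\nF X\le B$, we have $\E_{g_i}e^{J_2}\le\sqrt2$. As $\ell\ge0$, Jensen's inequality gives $-J_1\le\psi_i\le0$. So the measure tilted by $e^{-\ell}$ has density at most $e^{J_1}$ with respect to $\langle\cdot\rangle$. Under the tilted measure, the event $\|X^\top g_i\|^2>4B^2(J_1+J_2+u)$ therefore has probability at most $e^{-u}$. The derivatives of $\psi_i$ are sums of products of tilted moments of derivatives of $\ell$. Hence (A4) gives \eqref{eq:psi}.

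Below, averages over $i$ of functions of $y_i$ are bounded w.h.p.\ by the law of large numbers. The Efron--Stein inequality gives $\operatorname{Var}(dF_\sigma(M))\le\sum_i\E\psi_i(M^\top\sigma_i)^2=O(d)$, which proves (a).

Next, $\nabla F_\sigma(M)=\frac1d\sum_i\sigma_i\nabla\psi_i(M^\top\sigma_i)^\top+O(1)$, where the last term comes from $R$. So $\E\nF{\nabla F_\sigma(M)}^j\le C$ for every $j$, uniformly in $M$. Morrey's inequality with $j>2pr$ bounds the $\frac12$-H\"older constant by a multiple of the $L^j$ norm of the gradient. This proves (b).

For (c), replace $\sigma_i$ by $\sigma_i'$ one index at a time, and expand $\psi_i$ at $0$ to second order with integral remainder. The first-order terms have mean zero. By \eqref{eq:psi} and \eqref{eq:mom}, the second-order terms and the remainders give the two terms in the bound.
\end{proof}

\subsection{The barrier}

Fix $M$ with $0<\nF M<1$. Since $\rank M\le k$, we can write $M=UM_0$ with $U\in\St(p,k)$ and $M_0\in\R^{k\times r}$. Then $F(M)=F_\sigma(M_0)$ for $\sigma_i=U^\top s_i$. Let $(A',V,\Delta)$ be the surrogate for the matrices \eqref{eq:trunc}, with $K$ to be chosen.

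Let $L'$ be the objective \eqref{eq:L} on $\R^{m\times r}\times\R^J$, with $a_i'$ in place of $a_i$. Let $\mu'$ be its Gibbs measure and $\mathcal Z'=\int e^{-dL'}$. In a basis that starts with $V$, its free energy $F'$ at overlap $V^\top\Theta$ has the form $F_{\sigma'}$, with $\sigma_i'=V^\top a_i'$. Conditionally on $(V,\Delta)$, these vectors satisfy \eqref{eq:mom} with constants that do not depend on $K$.

The measure $\mu'$ is a function of $A'$ and the labels. So each normalized column of a sample from $\mu'$ is an estimator to which Lemma \ref{lem:sur}(b) applies. Set $c_1=1/(8B^2K^{C_0})$. By Markov's inequality, for each fixed $t>0$, w.h.p.
\begin{equation}\label{eq:gibbs}
\mu'\big(\nF{V^\top\Theta}\ge t,\ \nF\Theta\le2B\big)\le e^{-c_1dt^2}.
\end{equation}
Since $F'(0)$ has the law of $F(0)$, Lemma \ref{lem:lind}(b) gives $\mathcal Z'\ge e^{-(C_1+1)d}$ w.h.p. By \eqref{eq:out} and \eqref{eq:gibbs}, the set $\{\|\xi\|\le B,\ \nF{V^\top\Theta}\le t\}$ then has $\mu'$-mass at least $1/2$. As $t$ is arbitrary, Lemma \ref{lem:lind}(b) yields $\frac1d\log\mathcal Z'\le F'(0)+o(1)$. Now apply \eqref{eq:gibbs} to a small ball of overlaps around $M_0$ and let its radius tend to zero. Using Lemma \ref{lem:lind}(b) once more, we obtain
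\[
F'(M_0)\le F'(0)-c_1\nF M^2+o(1).
\]

By Lemma \ref{lem:sur}(a), Lemma \ref{lem:trunc} and Cauchy--Schwarz, the average in Lemma \ref{lem:lind}(c) is at most $Ce^{-K/8}+o(1)$. Parts (a) and (c) of that lemma now give
\[
F(M)\le F(0)-\big(c_1-Ce^{-K/8}\big)\nF M^2+C\nF M^3+o(1),
\]
where $C$ depends on neither $K$ nor $U$. Since $c_1$ is only polynomially small in $K$, we can fix $K$ with $Ce^{-K/8}\le c_1/4$. Then fix $t_0<1/3$ with $3Ct_0\le c_1/4$. By Lemma \ref{lem:lind}(b) and a finite net,
\begin{equation}\label{eq:well}
\sup_{\nF M\le3t_0}\Big(F(M)-F(0)+\frac{c_1}2\nF M^2\Big)\le o(1).
\end{equation}
The integral of $e^{-dL}$ over $\mathcal W$ is at least $e^{d(F(0)-o(1))}$, and $F(0)\ge-C_1$. Together with \eqref{eq:out} and \eqref{eq:well}, this proves (i) with $c=\min(c_1/4,c_0/2)$.

\subsection{The exit time}

The diffusion is reversible and, since $\mu$ is finite, does not explode. For the stationary process and a bounded Lipschitz $f$, the Lyons--Zheng decomposition \cite{LZ88} writes $f(\xi_u)-f(\xi_0)$ as an average of a forward and a backward martingale increment. With Doob's inequality, it gives
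\[
\E\sup_{u\le u_1}f(\xi_u)^2\le C\Big(\int f^2d\mu+\frac{u_1}{\beta d}\int\|\nabla f\|^2d\mu\Big).
\]
Take $f$ with values in $[0,1]$ and Lipschitz constant independent of $d$, supported on the union of the two sets in (i), and equal to $1$ where $\nF{W^\top\Theta}=2t$ or $\sigma_{\min}(\Theta)\le c$. Conditioning the initial point on $\mathcal W$ multiplies probabilities by at most $1/\mu(\mathcal W)$. By (i), the conditioned process reaches $\{f=1\}$ before time $u_1$ with probability at most $C(1+u_1)e^{-cdt^2}$. Until then, $\ov(\Theta_u)\le2t/c$ by \eqref{eq:ov}. This proves (ii). \qed

\section{Proof of Theorem \ref{thm:hessian}}

\subsection{Auxiliary results}

Let $T_1,\dots,T_n$ and $Z$ be symmetric $r\times r$ matrices of norm at most $C$. Define
\[
P_0X=\frac1d\sum_ig_ig_i^\top XT_i+XZ .
\]
Let $P$ be a symmetric operator on $\R^{(d-p)\times r}\times\R^J$ that differs from $P_0\oplus0$ by an operator of bounded rank and norm. For vectors $\sigma_i$ in $\R^p$ or $\R^k$, set
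\[
\cH(\sigma)=\begin{pmatrix}H_{11}&H_{21}^*\\H_{21}&P\end{pmatrix},\qquad H_{11}M=\frac1d\sum_i\sigma_i\sigma_i^\top MT_i+MZ,\qquad H_{21}M=\Big(\frac1d\sum_ig_i\sigma_i^\top MT_i,\ 0\Big).
\]

\begin{proposition}\label{prop:noout}
Let $\delta<\delta_r$, and let $T_i$, $Z$ and $P$ be arbitrary measurable functions of $(y_j,g_j)_{j\le n}$. Then $\lambda_{\min}(\cH(s))=\lambda_{\min}(P)+o(1)$.
\end{proposition}

\begin{proof}
By interlacing, only the lower bound needs proof. Shifting $Z$ and $P$, we may assume that $\lambda_{\min}(P)=0$. All operators below have bounded norm w.h.p.

\emph{Reduction.} Every $p\times r$ matrix has the form $UM_0$ with $U\in\St(p,k)$. Hence $\lambda_{\min}(\cH(s))=\min_U\lambda_{\min}(\cH(U^\top s))$, and by a finite net it suffices to treat one $U$. Fix $\eta>0$. Let $\sigma_i=U^\top s_i$ if $\|E(y_i)\|\le K-1$, and let $\sigma_i$ be an independent standard Gaussian vector otherwise. For large $K$, the average $\frac1d\sum_i\|\sigma_i-U^\top s_i\|^2$ is small, so $\|\cH(\sigma)-\cH(U^\top s)\|\le\eta$ w.h.p. The covariance of $\sigma_i$ is $C_i+O(1/d)$, with $C_i$ as in \eqref{eq:trunc}.

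Let $\phi:\R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,-2\eta]$ and to $0$ on $[-\eta,\infty)$. Define $\Phi=\sum_e\ip e{\phi(\cH(\sigma))e}$, where $e$ runs over an orthonormal basis of the block $\R^{k\times r}$. Since $P\succeq0$, a unit eigenvector with eigenvalue at most $-2\eta$ has a component of norm at least $\eta/C$ in that block. It therefore suffices to show that $\Phi=o(1)$.

\emph{Moments.} For each $j$, the number $\ip e{\cH(\sigma)^je}$ is a fixed polynomial in the entries of $H_{11}$ and of $H_{21}^*P^lH_{21}$, $l\le j-2$. Put $\cG X=(X^\top g_i/\sqrt d)_{i\le n}$, and let $\cT$ be block diagonal with blocks $T_i$. Given $(y,g)$, each of these entries is, apart from $Z$, equal to $1/d$ times a quadratic form of bounded norm in the independent centered vectors $\sigma_i$. Its conditional variance is $O(1/d)$. Hence the entries of $H_{11}$ are determined up to $o(1)$ by $(C_i,T_i,Z)$, and
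\[
\ip{H_{21}e}{P^lH_{21}e'}=\frac1d\tr\big(\mathcal C\,\cT\cG P_0^l\cG^*\cT\big)+o(1),
\]
where $\mathcal C$ is block diagonal with blocks $e'^\top C_ie$. Replacing $P$ by $P_0$ in the trace costs $O(1/d)$.

\emph{Decoupling the weights.} Let $G$ be the matrix with rows $g_i$. Let $\Psi(G;T,Z)$ denote one of the normalized traces above, or $\frac1d\tr P_0^l$. For fixed labels and fixed $(T,Z)$, it is $(C/d)$-Lipschitz in $G$, for the Frobenius norm, on $\{\|G\|\le C\sqrt d\}$. Let $G'$ be an independent copy of $G$. Gaussian concentration, applied to a Lipschitz extension, gives
\[
\Prob\big(|\Psi(G;T,Z)-\Psi(G';T,Z)|>u,\ \|G\|,\|G'\|\le C\sqrt d\big)\le4e^{-d^2u^2/C}.
\]
The function $\Psi$ is also Lipschitz in $(T,Z)$ for the norm $\max_i\|T_i\|+\|Z\|$. For this norm, the bounded weights have a $u$-net of size $e^{O(d)}$. A union bound gives
\begin{equation}\label{eq:unif}
\sup_{T,Z}|\Psi(G;T,Z)-\Psi(G';T,Z)|=o(1).
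\end{equation}

\emph{Passing to the surrogate.} Given the labels, draw $(A',V,\Delta)$ from Lemma \ref{lem:sur}, independently of everything else. With the \emph{same} weights, define $\cH'\Theta=\frac1d\sum_ia_i'a_i'^\top\Theta T_i+\Theta Z$ on $\R^{m\times r}$. In a basis that starts with $V$, this operator has the same block form, with $\sigma_i'=V^\top a_i'$ and an independent copy $G'$. The covariance of $\sigma_i'$ is $C_i+o(1)$, uniformly in $i$. By the moment computation, \eqref{eq:unif} and polynomial approximation of $\phi$,
\[
\Phi=\sum_j\phi(\lambda_j)\,\nF{V^\top\Theta_j}^2+o(1),
\]
where $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $\cH'$ and $\Theta_j$ are orthonormal eigenvectors.

By \eqref{eq:unif} again, the empirical spectral distributions of $\cH'$ and of $P\succeq0$ have the same moments up to $o(1)$. So for each $\zeta>0$, w.h.p.\ only indices $j\le\zeta d$ contribute to the sum. Each $\Theta_j$ is computed from $A'$ and from weights that, given the labels, are independent of the surrogate. Lemma \ref{lem:sur}(b), applied to its columns, gives $\E\nF{V^\top\Theta_j}^2\le C/d$. The sum over $j\le\zeta d$ thus has expectation at most $C\zeta$. As $\zeta$ is arbitrary, $\Phi=o(1)$.
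\end{proof}

\subsection{Conclusion of the proof}

Write $\ell_i=\ell(y_i,X^\top g_i,b)$. At $M=0$, the gradient of $L$ in $M$ is $\frac1d\sum_is_i(\nabla_h\ell_i)^\top$. Given $(y,g)$, it is a sum of independent centered terms. By (A4) and (A5), $\sum_i\|\nabla_h\ell_i\|^2=O(d)$ w.h.p. Also, $\max_i\|E(y_i)\|=O(\log d)$ w.h.p., by the tail bound in Lemma \ref{lem:trunc}. So this gradient is $o(1)$. For the same reason, the block of the Hessian between $M$ and $b$ is $o(1)$.

Since $\Theta^\top\Theta=M^\top M+X^\top X$, the rest of the Hessian is $\cH(s)$. Here $T_i=\nabla_h^2\ell_i$, the matrix $Z$ is twice the gradient of $R$ in its first argument, and $P=\nabla^2L^\perp(\xi)$. The terms of $P$ that involve $b$ or second derivatives of $R$ have bounded rank and norm. Proposition \ref{prop:noout} gives the claim on $\lambda_{\min}$.

A minimizer of $L^\perp$ can be chosen as a measurable function of $(y,g)$. It is bounded w.h.p., because $L^\perp(0)\le C$ and $R$ is coercive. For the claim on $D$, take $T_i=-T(y_i)$, $Z=0$, $J=0$ and $P=P_0$. \qed

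\section{Proof of Theorem \ref{thm:achieve}}

We may assume that $r=k\le p$; otherwise, pad the matrices $T(y)$ below with zeros. We may also assume that $y$ takes finitely many values. Indeed, replacing $y$ by its cell in a finite partition preserves (A3) and replaces $E(y)$ by its conditional expectation. By martingale convergence in $L^2$, a fine enough partition preserves $\delta>\delta_r$. After this reduction, the law of $s$ given $y$ has a bounded density with respect to $N(0,I_p)$.

\subsection{A quadratic form with an informative negative direction}

Let $UM_0U^\top$ attain the maximum in \eqref{eq:delta}, with $U\in\St(p,k)$ and $M_0\succeq0$. Put $E_U(y)=U^\top E(y)U$ and $\sigma_i=U^\top s_i$. Choose $\alpha\in(0,1)$ with $\alpha^2\delta<\delta_r<\alpha\delta$, and define
\[
T(y)=I-\big(I+\alpha E_U(y)\big)^{-1},\qquad T_i=T(y_i),\qquad\cB=I-D,\qquad P=I-D^\perp .
\]

\begin{lemma}\label{lem:quad}
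There are $\kappa,\eta>0$ and a random $\Theta_*\in\R^{d\times k}$ with $\nF{\Theta_*}=1$ such that, w.h.p., $P\succeq\kappa I$ and $\ip{\Theta_*}{\cB\Theta_*}\le-2\eta$. Moreover, for each fixed $\zeta>0$, w.h.p.
\begin{equation}\label{eq:deloc}
\max_{|S|\le\zeta n}\ \frac1d\sum_{i\in S}\|\Theta_*^\top a_i\|^2\le C\sqrt\zeta,
\end{equation}
with $C$ independent of $\zeta$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:sur} with $C_i=I+\alpha E_U(y_i)$. As in Lemma \ref{lem:trunc}, condition \eqref{eq:hyp} holds w.h.p.\ for a large $K$, because $\alpha^2\delta<\delta_r$. We have $\frac1m\sum_iE_U(y_i)=o(1)$ and $m/d\to1$. So, given the labels, $P$ has the law of the compression of $\cB'$ to $V^\perp$, up to an error $o(1)$ in norm. Hence $P\succeq\kappa I$ w.h.p.

Let $v=\frac1d\sum_ig_i\sigma_i^\top M_0T_i$ and $\Theta_0=(UM_0,P^{-1}v)$. Then $1\le\nF{\Theta_0}\le C$ w.h.p., and
\[
\ip{\Theta_0}{\cB\Theta_0}=1-\frac1d\sum_i\sigma_i^\top M_0T_iM_0\sigma_i-\ip v{P^{-1}v}.
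\]
Given $(y,g)$, both quadratic forms in $\sigma$ have variance $O(1/d)$. Put $\Sigma_i=M_0(I+E_U(y_i))M_0$. The first form has conditional mean $\frac1d\sum_i\tr(\Sigma_iT_i)$. The second has conditional mean $\frac1d\tr(\cN P^{-1})$, where $\cN X=\frac1d\sum_ig_ig_i^\top XN_i$ and $N_i=T_i\Sigma_iT_i$.

Compressing $\cN'$ and $\cB'$ to $V^\perp$ changes $\cN'\cB'^{-1}$ by an operator of bounded rank and norm. So Lemma \ref{lem:sur}(c) gives $\frac1d\tr(\cN P^{-1})=\frac1d\sum_i\tr(\Sigma_iT_iC_iT_i)+o(1)$. Since $T_i+T_iC_iT_i=\alpha E_U(y_i)$ and $\E E_U(y)=0$,
\[
\ip{\Theta_0}{\cB\Theta_0}=1-\alpha\delta\,\E\tr\big(M_0E_U(y)M_0E_U(y)\big)+o(1)=1-\frac{\alpha\delta}{\delta_r}+o(1).
\]
The limit is negative. We take $\Theta_*=\Theta_0/\nF{\Theta_0}$.

For \eqref{eq:deloc}, put $h_i=\Theta_0^\top a_i$. Given $(y,g)$, the vector $(h_i)_i$ is the image of $(\sigma_i)_i$ under a linear map of bounded norm. The $\sigma_i$ are independent and centered, so the conditional fourth moment of each $h_i$ is at most $C$. For $z>0$, the function $f(\sigma)=\big(\frac1n\sum_i(\|h_i\|-z)_+^2\big)^{1/2}$ therefore satisfies $\E f^2\le C/z^2$. It is convex and $(C/\sqrt n)$-Lipschitz. The Efron--Stein inequality then bounds its variance by $(C/n)\,\E\max_i\|\sigma_i-\tilde\sigma_i\|^2=o(1)$, where $\tilde\sigma$ is an independent copy. Hence $f\le C/z$ w.h.p. For $|S|\le\zeta n$ we get $\frac1n\sum_{i\in S}\|h_i\|^2\le2\zeta z^2+2f^2$. It remains to take $z=\zeta^{-1/4}$.
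\end{proof}

Since $\|\cB\|\le C$ and $P\succeq\kappa I$, there is $\epsilon>0$ such that w.h.p.
\begin{equation}\label{eq:cone}
\ip\Theta{\cB\Theta}\ge\frac\kappa2\nF\Theta^2\qquad\text{whenever }\nF{W^\top\Theta}\le2\epsilon\nF\Theta .
\end{equation}
We take $\epsilon\le\min(\eta,\kappa/2)$. We have $\lambda_{\max}(D)\ge1+2\eta$ and $\lambda_{\max}(D^\perp)\le1-\kappa$. By \eqref{eq:cone} and \eqref{eq:ov}, the top eigenvector of $D$ has overlap at least $\epsilon$. This proves the last claim of the theorem.

\subsection{The objective and its landscape}

Write $T=T_+-T_-$ for the positive and negative parts. Let $\chi$ be smooth, with $0\le\chi'\le1$, $\chi(x)=x$ for $x\le1/2$ and $\chi(x)=1$ for $x\ge2$. For a large constant $\Lambda$, define
\[
\ell(y,h)=\frac12h^\top T_-(y)h+\Lambda\Big[1-\chi\Big(\frac{h^\top T_+(y)h}{2\Lambda}\Big)\Big].
\]
This loss satisfies (A4) and (A5). Its Hessian is bounded uniformly in $\Lambda$, and equals $-T(y)$ when $\|h\|^2\le\Lambda/C$. Also, $h^\top\nabla\ell(y,h)\ge-h^\top T(y)h$ for all $h$.

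If $\nF\Theta\le3$, then $\sum_i\|\Theta^\top a_i\|^2\le Cn$. So at most $Cn/\Lambda$ samples have $\nabla^2\ell\ne-T_i$. By Lemma \ref{lem:quad}, for $\Lambda$ large enough, w.h.p.
\begin{equation}\label{eq:concave}
\ip{\Theta_*}{\nabla^2L(\Theta)\Theta_*}\le-\eta\qquad\text{on }\Omega_1=\{\nF\Theta\le3\}.
\end{equation}
Moreover, $\ip\Theta{\nabla L(\Theta)}\ge\ip\Theta{\cB\Theta}$. So \eqref{eq:cone} gives
\begin{equation}\label{eq:radial}
\ip{\Theta/\nF\Theta}{\nabla L(\Theta)}\ge\kappa/2\qquad\text{on }\Omega_2=\{\nF\Theta\ge1,\ \nF{W^\top\Theta}\le2\epsilon\nF\Theta\}.
\end{equation}
By \eqref{eq:ov}, the sets $\Omega_1$ and $\Omega_2$ cover $\{\ov<\epsilon\}$. This proves (i).

\subsection{Langevin dynamics}

Let $\partial$ denote the derivative in the direction $\Theta_*$. For $f$ supported in $\Omega_1$, integration by parts and \eqref{eq:concave} give
\[
0\le\int(\partial f-\beta d\,f\,\partial L)^2d\mu=\int\big((\partial f)^2+\beta d\,f^2\partial^2L\big)d\mu\le\int\|\nabla f\|^2d\mu-\beta d\eta\int f^2d\mu .
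\]
For $f$ supported in $\Omega_2$, use the unit field $w=\Theta/\nF\Theta$, whose divergence there is at most $dr$. If $\beta\ge\beta_0=4r/\kappa$, then \eqref{eq:radial} gives
\[
2\int f\ip w{\nabla f}\,d\mu=\int f^2\big(\beta d\ip w{\nabla L}-\operatorname{div}w\big)d\mu\ge\frac{\beta d\kappa}4\int f^2d\mu .
\]
In both cases, using Cauchy--Schwarz in the second, $\int f^2d\mu\le(C/d)\int\|\nabla f\|^2d\mu$.

Choose cutoffs $\varphi_1,\varphi_2$ with values in $[0,1]$ and bounded gradients, supported in $\Omega_1$ and $\Omega_2$, such that one of them equals $1$ at each point of $\{\ov<\epsilon\}$. Let $\nu_u$ be the law of $\Theta_u$, and let $I_u=\int\|\nabla\log(d\nu_u/d\mu)\|^2d\nu_u$. Applying the last inequality to $f=\varphi_j\sqrt{d\nu_u/d\mu}$ for $j=1,2$ gives
\[
\nu_u(\ov<\epsilon)\le\frac Cd(1+I_u).
\]
The entropy dissipation identity $\frac d{du}\KL(\nu_u\|\mu)=-I_u/(\beta d)$ implies $\int_0^{u_1}I_u\,du\le\beta d\KL(\nu\|\mu)$. Averaging over time, as in \cite{LMR24}, proves (ii). \qed

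\section{Proof of Theorem \ref{thm:gap}}

Let $\Pi$ be a uniformly random orthogonal projection of rank $r$ in $\R^p$. By orthogonal invariance, there are $c_1,c_2$ such that $\E\tr(\Pi S\Pi S)=c_1\tr S^2+c_2(\tr S)^2$ for all symmetric $S$. Taking $S=I$ gives $c_1+pc_2=r/p$. Taking $S=e_1e_1^\top$ gives $c_1+c_2=\E\Pi_{11}^2=\frac{r(r+2)}{p(p+2)}$. Hence
\[
c_1=\frac{r(pr+p-2)}{p(p^2+p-2)},\qquad c_2=\frac{r(p-r)}{p(p^2+p-2)}\ge0 .
\]
Let $H$ attain the maximum in \eqref{eq:delta} at rank $p$. The matrix $H_\Pi=H^{1/2}\Pi H^{1/2}$ is positive semidefinite and has rank at most $r$. Using $S=H^{1/2}E(y)H^{1/2}$ and then $S=H$, we obtain
\[
\frac{c_1}{\delta_p}\le\E\tr\big(E(y)H_\Pi E(y)H_\Pi\big)\le\frac{\E\nF{H_\Pi}^2}{\delta_r}=\frac{c_1+c_2(\tr H)^2}{\delta_r}\le\frac{r}{p\,\delta_r}.
\]
This is \eqref{eq:gap}.

The label $y=(s_2/s_1,\dots,s_p/s_1)$ determines exactly the line spanned by $u=s/\|s\|$. So (A3) holds and $E(y)=p\,uu^\top-I$, with $u$ uniform on the sphere. For $H\succeq0$ with $\nF H=1$,
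\[
\E\tr\big(E(y)HE(y)H\big)=p^2\,\E(u^\top Hu)^2-1=\frac{p(\tr H)^2+p-2}{p+2}.
\]
The maximum of $(\tr H)^2$ over matrices of rank at most $r$ is $r$. Hence $1/\delta_r=(pr+p-2)/(p+2)$, and \eqref{eq:gap} is an equality. \qed

\end{document}
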